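# How Many Measurements Does Near Isometry Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random $m\times N$ operator is nearly isometric if, for every $t\le 1$, it distorts the length of a fixed unit vector by more than $t$ with probability at most $2e^{-cmt^2}$. Chen and Sanghavi derive restricted orthogonality of independent operators from hypotheses of this kind. For $l$ superimposed structures with $r$ degrees of freedom each, their bounds require order $l^2r\log N$ measurements. Gaussian operators require only order $lr$.

We determine, for every closed union of subspaces and up to constant factors, the number of measurements at which *all* nearly isometric operators become restricted isometries. The answer is given by a truncated version of the Gaussian width, and it shows that the logarithm cannot be removed. For $3\le d\le cN$, we construct a $d$-dimensional manifold with reach bounded below that $O(d)$ Gaussian measurements embed, but on which a nearly isometric operator with order $d\log(N/d)$ rows is almost surely not injective. Without a bound on the degrees of freedom, the gap can be as large as $O(1)$ against $\sqrt N$. The factor $l^2$, however, can be improved. For independent nearly isometric operators whose outputs favor no fixed direction, the worst-case order at fixed distortion is $r(l+\log(N/r))$, when $9\le r\le cN$.

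*Keywords and phrases:* restricted isometry, restricted orthogonality, Johnson–Lindenstrauss property, lower bounds.

## 1. Introduction

Recovery guarantees for low-dimensional signals usually have two parts. The first shows that an algorithm succeeds when the sampling operator is a restricted isometry. The second shows that a random operator has this property. To cover many ensembles at once, the second part often assumes only *near isometry*, also called the Johnson–Lindenstrauss property: each fixed vector nearly keeps its length, with exponentially high probability.

Chen and Sanghavi [1] follow this plan for general unions of subspaces and their superpositions. For independent operators on structures with $r$ degrees of freedom, their Theorem 4 gives a restricted orthogonality constant of order $\sqrt{(r\log N)/m}$. Summing over pairs gives their generalized restricted isometry property (G-RIP) for $l$ sources once $m\gtrsim l^2r\log N$. Counting dimensions only forces $m\ge lr$. We determine how much of this gap is real.

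- *Arbitrary structures:* We introduce a truncated width. Theorem 1 bounds the G-RIP constant of every nearly isometric operator by this width, and Theorem 2 constructs a matching operator for every structure. Together they give the worst-case number of measurements at every distortion below $1/2$.

- *Ambient dimension:* In the worst case, fixed distortion takes order $r\log(N/r)$ measurements for structures with $r$ degrees of freedom, where $9\le r\le cN$. It takes order $w\sqrt N$ for structures of Gaussian width $O(w)$, where $1\le w\le c\sqrt N$ (Theorems 3 and 4). With fewer measurements, even injectivity can fail. In particular, the logarithm in [1, Theorem 4] is necessary.

- *Multi-source case:* For independent operators that are also spread (Definition 1), squared truncated widths add. This replaces $l^2r\log N$ by the optimal $r(l+\log(N/r))$. Theorem 5 obtains linear dependence on $l$ under the weaker, single-scale tail hypotheses of [1].

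The closest earlier work falls into three groups.

*(a)* Near isometry is known to give the optimal order for particular structures. This was shown for sparse vectors in [2], and for low-rank matrices in [4], which removed a logarithm from [3]. Norming sets extend the approach to algebraic varieties [5].

*(b)* For manifolds, Baraniuk and Wakin [6] apply near isometry to a fine net and obtain a bound containing $\log N$. That factor was later removed for random projections and for Gaussian and subgaussian matrices [7–9]. The Gaussian width controls arbitrary sets for subgaussian matrices [10, 11], and for randomly signed matrices with a multiresolution RIP [12]. These results use more than near isometry, and we show that they must. Lower bounds valid for all embeddings, such as [13], cannot detect this distinction.

*(c)* McCoy and Tropp [14] prove that statistical dimensions add when sources are rotated uniformly at random. Our multi-source bounds assume no invariance.

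To our knowledge, both the characterization and the necessity of the logarithm are new. The lower bounds concern the worst operator in the class, and that operator depends on the structure.

## 2. Problem Setup and Key Definitions

### 2.1. Low-dimensional Structures

A *structure* is a closed union of subspaces $\mathcal V\ne\{0\}$ in $\mathbb R^N$. For the $n\times n$ matrices of [1], $N=n^2$. Let $T(\mathcal V)$ be its set of unit vectors, and let $\mathcal V^{(2)}$ be the closure of $\mathcal V+\mathcal V$.

We say that $\mathcal V$ has *at most $r$ degrees of freedom* if $T(\mathcal V)$ contains an $\epsilon$-net of size at most $(C_0/\epsilon)^r$ for every $0<\epsilon\le1$. Here $r\ge1$, and $C_0$ is a fixed, sufficiently large absolute constant. This implies the covering condition (2.a) of [1]. The converse holds after adding the dimension of the covering subspaces to $r$ and adjusting constants.

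Following [1], the G-RIP and restricted orthogonality constants are
$$\delta_{\mathcal V}(A)=\max_{x\in T(\mathcal V)}\big|\|Ax\|-1\big|,\qquad 
\theta_{\mathcal V_1,\mathcal V_2}(A_1,A_2)=\max_{x_i\in T(\mathcal V_i)}|\langle A_1x_1,A_2x_2\rangle|.$$
With $l$ sources, we take $A=[A_1,\dots,A_l]$ and $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_l$. If $\delta_{\mathcal V}(A)\le1$, polarization bounds every pairwise constant $\theta$ by $2\delta_{\mathcal V}(A)$.

### 2.2. Key Properties of the Linear Operators

**Definition 1 (Nearly Isometric and Spread Operators).** Let $L\ge1$. A random matrix $A$ with $m$ rows is *$L$-nearly isometric* if
$$\mathbb P\big(|\|Ax\|-1|>t\big)\le2e^{-mt^2/L^2}\tag{2.1}$$
for all unit $x$ and $0<t\le1$. It is *$L$-spread* if
$$\mathbb P\big(|\langle Ax,y\rangle|>t\big)\le2e^{-mt^2/L^2}\tag{2.2}$$
for all unit $x,y$ and $0<t\le1$. It is *admissible* if both hold with $L=L_0$, a sufficiently large absolute constant.

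Up to constants, (2.1) is the concentration hypothesis of [2, 3]. The hypotheses of [1] give each of (2.1) and (2.2) at a single value of $t$. We return to that setting in Section 5.

### 2.3. Truncated Width

The projection of $g$ onto $\mathcal V$ has length $\|\mathcal P_{\mathcal V}g\|=\max_{x\in T(\mathcal V)}\langle g,x\rangle$. The Gaussian width is $w(\mathcal V)=\mathbb E\|\mathcal P_{\mathcal V}\gamma\|$, where $\gamma$ is a standard Gaussian vector.

**Definition 2 (Truncated Width).** A random vector $g$ is *subgaussian up to level $k$* if
$$\mathbb P(|\langle g,z\rangle|>s)\le2e^{-s^2}\qquad\text{for all unit }z\text{ and }0\le s\le\sqrt k.$$
The *truncated width* $w_k(\mathcal V)$ is the supremum of all $a$ for which some such vector satisfies $\|\mathcal P_{\mathcal V}g\|\ge a$ almost surely. For $0<\delta\le1$, the *critical size* is
$$m_\delta(\mathcal V)=\inf\{k>0:\ w_k(\mathcal V)^2\le\delta^2k\}.$$

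The width may be infinite for small $k$. It is nonincreasing in $k$, so
$$w_k^2\le\delta^2m_\delta\quad\text{if }k>m_\delta,\qquad w_k^2\ge\delta^2m_\delta\quad\text{if }k<m_\delta.\tag{2.3}$$

**Examples.** Suppose $T(\mathcal V)\subseteq2\operatorname{conv}(\pm X)$ for a set $X$ of at most $e^s$ unit vectors. A union bound gives $w_k\le2\sqrt{s+1}$ for $k\ge s+1$. The net arguments of [2, 4] provide such sets, with $s=O(j\log(eN/j))$ for $j$-sparse vectors and $s=O(jn)$ for $n\times n$ matrices of rank at most $j$.

Throughout, $G$ is a matrix with $m$ rows and independent $\mathcal N(0,1/m)$ entries. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $L$ when $L$ appears in the hypotheses.

## 3. G-RIP via the Truncated Width

**Theorem 1.** *Let $A_1,\dots,A_l$ be independent $L$-nearly isometric operators with $m$ rows, all but at most one of which are $L$-spread. For any structures $\mathcal V_i$ and any $u\ge1$,*
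$$\delta_{\mathcal V}(A)\le C\sqrt{\frac{u+\sum_{i=1}^lw_{cm}(\mathcal V_i)^2}{m}}\tag{3.1}$$
*with probability at least $1-e^{-u}-2le^{-cm}$.*

For one source, the only hypothesis is (2.1). No bound on the operator norm is assumed.

**Theorem 2.** *The following hold for every $m\ge1$.*

*(a) For every structure $\mathcal V$, some admissible operator with $m$ rows satisfies, almost surely,*
$$\delta_{\mathcal V}(A)\ge\tfrac12\min\{1,\,w_m(\mathcal V)/\sqrt m\}.$$

*(b) Let $0<\eta\le1$ and $m<\eta^2m_1(\mathcal V)/144$. For every $b\in\mathbb R^m$ with $\|b\|\le1$, some admissible operator almost surely maps a unit vector of $\mathcal V$ to $b$. It can be coupled with $G$ so that, for each fixed subspace $U$ of dimension $1\le q\le m$,*
$$\mathbb P\Big(\|(A-G)\mathcal P_U\|>\eta\sqrt{q/m}\Big)\le3e^{-q/2}.\tag{3.2}$$

*(c) If $\sum_iw_m(\mathcal V_i)^2>16m$, there are independent admissible operators $A_1,\dots,A_l$ for which $\delta_{\mathcal V}(A)\ge1$ with probability at least $1-e^{-m/2}$.*

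Combining (2.3), Theorem 1 with $u$ a small multiple of $\delta^2m$, and Theorem 2(a) gives the characterization.

**Corollary 1.** *Let $0<\delta<1/2$. If $m\ge Cm_\delta(\mathcal V)$, every $L$-nearly isometric operator satisfies $\delta_{\mathcal V}(A)\le\delta$ with probability at least $1-3e^{-c\delta^2m}$. If $m\le m_\delta(\mathcal V)/8$, some admissible operator satisfies $\delta_{\mathcal V}(A)>\delta$ almost surely.*

*Sketch of Proof of Theorems 1 and 2.*

1) Near isometry supports chaining on a net of $e^{cm}$ points. The difficulty is to control the operator below the resolution of that net.

2) Suppose $A$ stretches a short chord in an output direction $y$. The vector $A^Ty$ detects this chord. Since $y$ depends on $A$, however, we control the marginals of this vector at only one scale.

3) We show that such a vector becomes subgaussian at all smaller scales after a correction of controlled Euclidean length. The correction has little effect on short chords, so the truncated width bounds the stretching.

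4) Conversely, a vector that nearly attains the truncated width defines a rank-one perturbation of $G$. It is small on each fixed direction and large somewhere on $\mathcal V$.

The details are in Appendices A.2 and A.3. □

## 4. Dependence on the Ambient Dimension

**Theorem 3.** *Every structure in $\mathbb R^N$ satisfies*
$$c\,w(\mathcal V)^2\le m_1(\mathcal V)\le C\,w(\mathcal V)\sqrt N.$$
*If it has at most $r\le N$ degrees of freedom, then $w_k(\mathcal V)^2\le Cr$ for all $k\ge Cr\log(eN/r)$. In particular, $m_1(\mathcal V)\le Cr\log(eN/r)$.*

Both upper bounds are attained. The examples control $\mathcal V^{(2)}$, so a few Gaussian measurements do separate all pairs of signals stably.

**Theorem 4.** *(a) Let $d\ge3$ and $N\ge Cd$. There is a smooth manifold $\mathcal M\subset\mathbb R^N$, diffeomorphic to $S^d$, with reach at least $c$ and volume at most $C^d\operatorname{vol}(S^d)$, with the following properties. If $\mathcal V$ is the union of the lines through $\mathcal M$, then $\mathcal V^{(2)}$ has at most $2d+3$ degrees of freedom, and*
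$$m_1(\mathcal V^{(2)})\ge cd\log(N/d).$$
*For each $m\le cd\log(N/d)$, some admissible operator with $m$ rows is almost surely not injective on $\mathcal M$.*

*(b) Let $1\le r\le cN$. There is a finite union of lines $\mathcal V\subset\mathbb R^N$ with*
$$w(\mathcal V^{(2)})^2\le Cr,\qquad m_1(\mathcal V^{(2)})\ge\sqrt{rN}.$$
*For each $m\le c\sqrt{rN}$, some admissible operator with $m$ rows is almost surely not injective on $\mathcal V$.*

By Gordon's theorem [10], Gaussian operators embed these sets at fixed distortion with $O(d)$ and $O(r)$ rows, respectively.

*Sketch of Proof.* We place many small bumps on a sphere. Their directions are chosen so that a randomly selected one, scaled by about $\sqrt N$, is subgaussian up to a high level. The bumps are flat enough to keep the curvature bounded. The selected direction still has a large inner product with a normalized chord of its own bump. See Appendices A.4 and A.5. □

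## 5. Consequences for the Multi-Source Case

### 5.1. Restricted Orthogonality Constant

Apply Theorem 2(b), with $b=e_1$, to the structure $\mathcal V^{(2)}$ of Theorem 4(a), and take two independent copies of the resulting operator.

**Corollary 2.** *Let $d\ge3$, $N\ge Cd$, $0<\eta\le1$ and $m\le c\eta^2d\log(N/d)$. There are a structure $\mathcal V_1$ with at most $2d+3$ degrees of freedom and independent admissible operators $A_1,A_2$, each satisfying (3.2), such that $\theta_{\mathcal V_1,\mathcal V_1}(A_1,A_2)\ge1$ almost surely.*

For small fixed $\eta$ and sufficiently large $q\le m$, this example meets conditions (2.a)–(2.e) of [1, Assumption 2]:

1. Conditions (2.a) and (2.c) are the covering bound and near isometry.
2. Condition (2.b) follows from Theorem 5 below with $l=1$.
3. Condition (2.d), normalized as in [1, (5.6)], asks that $\sqrt{m/q}\,\mathcal P_UA_i^T$ be nearly isometric at a fixed tolerance. This is inherited from $G$ through (3.2).
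4. Condition (2.e), a polynomial bound on the operator norm, follows from Lemma 1(a).

The remaining condition (2.f) is $m>q\gtrsim r\log N$. It cannot be weakened to any requirement of order $o(r\log N)$. Indeed, fix $d$ and let $N\to\infty$. For any $q\to\infty$ with $q=o(\log N)$, Corollary 2 allows $m/q\to\infty$. The conclusion $\theta=O(\sqrt{q/m})$ then fails with probability one.

### 5.2. Dependence on the Number of Sources

**Corollary 3.** *Under the hypotheses of Theorem 1, suppose each $\mathcal V_i\subset\mathbb R^N$ has at most $r\le N$ degrees of freedom. If $0<\delta<1/2$ and*
$$m\ge Cr\big(l/\delta^2+\log(eN/r)\big),$$
*then $\delta_{\mathcal V}(A)\le\delta$ with probability at least $1-2e^{-c\delta^2m}$.*

*Conversely, suppose $9\le r\le cN$ and $m\le cr(l+\log(N/r))$. There are such structures and independent admissible operators with $\delta_{\mathcal V}(A)\ge1$ almost surely.*

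*Proof.* Theorems 1 and 3 give the first claim. For the second, if $m<lr$, use subspaces of dimension $\lfloor r\rfloor$ whenever $m<l\lfloor r\rfloor$. In all remaining cases, $m\le2cr\log(N/r)$ for $c$ small. Then use Theorem 4(a) with $d=\lfloor(r-3)/2\rfloor$, and take its $\mathcal V^{(2)}$ as the first structure. □

Linear dependence on $l$ does not require tail bounds at every scale.

**Theorem 5.** *Let $A_1,\dots,A_l$ be independent, and let each $\mathcal V_i\subset\mathbb R^N$ have at most $r$ degrees of freedom. Fix $0\le\varepsilon\le1/2$, $\tau\ge0$ and $q\ge Cr\log(elN)$. Suppose that, for all unit $x,y$,*
$$\mathbb P\big(|\|A_ix\|-1|>\varepsilon\big)\le e^{-q},\qquad \mathbb P\big(|\langle A_ix,y\rangle|>\tau\big)\le e^{-q},$$
*where one index may be exempt from the second condition. Then, with probability at least $1-e^{-cq}$,*
$$\delta_{\mathcal V}(A)\le\varepsilon+68\tau\sqrt l+1/N.$$

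Condition (2.d) of [1], applied to a subspace containing $x$, gives the second hypothesis with $\tau=\sqrt{2q/m}$, up to a constant in the exponent. The cross-source term $l\sqrt{q/m}$ of [1] therefore improves to order $\sqrt{lq/m}$. The proof is in Appendix A.6.

## 6. Conclusion

The truncated width plays the same role for the class of nearly isometric operators that the Gaussian width plays for Gaussian ones. It shows that the ambient logarithm in [1] is forced by the generality of the hypotheses, while the quadratic dependence on the number of sources comes from the proof. A dimension-free guarantee for all structures must assume more about the operator than near isometry.

## Appendix A: Proof of Theorems

### A.1. Preliminaries

We use standard facts about subgaussian variables and their norm $\|\cdot\|_{\psi_2}$, along with the following results; see [15] and [11].

**(F1) Talagrand's comparison theorem.** Let $(Z_x)$ be a continuous process on a compact subset $S$ of the unit ball, with $\|Z_x-Z_{x'}\|_{\psi_2}\le K\|x-x'\|$. For $u\ge1$, with probability at least $1-2e^{-u}$,
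$$\sup_{x,x'\in S}|Z_x-Z_{x'}|\le CK\Big(\mathbb E\sup_{x\in S}\langle\gamma,x\rangle+\sqrt u\Big).$$

**(F2) Sudakov's and Dudley's inequalities.** For $j\ge1$, $T(\mathcal V)$ has a net of size at most $e^j$ and radius at most $Cw(\mathcal V)/\sqrt j$. A structure with at most $r$ degrees of freedom has $w(\mathcal V)\le C\sqrt r$.

**(F3) The Vapnik–Chervonenkis bound.** For $K$ independent samples from a distribution on $\mathbb R^n$, the expected largest difference between the empirical and true probabilities of a half-space is at most $C\sqrt{n/K}$.

**(F4) Gaussian estimates.** The matrix $G$ satisfies (2.1) and (2.2) with an absolute constant, and $\mathbb P(\|Gx\|>2)\le e^{-m/2}$ for unit $x$. Also $\operatorname{Var}\|\mathcal P_{\mathcal V}\gamma\|\le1$ and $w(\mathcal V)\ge\sqrt{2/\pi}$.

We absorb prefactors in tail bounds using
$$\min\{1,De^{-y}\}\le2e^{-y/\log_2D}\qquad(D\ge2).\tag{A.1}$$
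Maximizers over compact sets are always chosen measurably.

**Lemma 1.** *(a) If $g\in\mathbb R^N$ satisfies $\mathbb P(|\langle g,z\rangle|>s)\le\beta$ for all unit $z$, then $\mathbb P(\|g\|>2s\sqrt N)\le6\beta$. If $\mathbb P(\|Az\|>2)\le\beta$ for all unit $z$, then $\mathbb P(\|A\|>4\sqrt N)\le6\beta$.*

*(b) For every $k$, $w(\mathcal V)\le Cw_k(\mathcal V)$.*

*Proof.* (a) Let $z$ be uniform on the sphere and independent of $g$. We have $\mathbb Ez_1^2=1/N$ and $\mathbb Ez_1^4\le3/N^2$. The Paley–Zygmund inequality gives $\mathbb P(|z_1|\ge1/(2\sqrt N))\ge1/6$. The first claim follows by Fubini's theorem. For the second, take $g=A^Ty$, where $y$ is a top left singular vector of $A$.

(b) By (F4) and Paley–Zygmund, the event $\|\mathcal P_{\mathcal V}\gamma\|\ge w(\mathcal V)/2$ has probability at least $1/11$. Conditioned on it, the marginals of $\gamma$ have tails at most $22e^{-s^2/2}$. By (A.1), a constant multiple of the conditioned vector is subgaussian up to every level. □

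### A.2. Proof of Theorem 1

The next lemma is the main step. Its first-order condition (A.2) is familiar from maximum likelihood for mixtures [16]. We apply it to a capped Gaussian kernel.

**Lemma 2.** *Suppose $\mathbb P(\langle g,z\rangle>\sqrt k)\le e^{-k}$ for every unit $z$. Then $g$ can be coupled with a random vector $v$ such that*
$$\mathbb P(\|v\|>3\sqrt k)\le4e^{-k/2},\qquad 
\mathbb P(\langle g-v,z\rangle>s)\le2e^{-s^2/2}+2e^{-k/2}$$
*for all unit $z$ and all $s\ge0$.*

*Proof.* Define
$$F(g,v)=\langle g,v\rangle-\tfrac12\|v\|^2,\qquad H(g,v)=\exp\big(\min\{F(g,v),k/2\}\big).$$
For a nonnegative measure $\rho$ of mass at most one, set $Z_\rho(g)=1+\int H(g,v)\,\rho(dv)$.

These measures form a sequentially compact set under vague convergence. The function $H(g,\cdot)$ is continuous and vanishes at infinity, and $1\le Z_\rho\le1+e^{k/2}$. By dominated convergence, $\mathbb E\log Z_\rho(g)$ attains its maximum. Fix a maximizer $\rho$ and write $Z=Z_\rho$. Differentiating along $(1-t)\rho+t\delta_v$ at $t=0$ gives
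$$\mathbb E\frac{H(g,v)}{Z(g)}\le\mathbb E\frac{Z(g)-1}{Z(g)}\le1\qquad\text{for every fixed }v.\tag{A.2}$$

Let $\nu=\delta_0+\rho$, which has mass at most two. Since $H(g,0)=1$, the measure $H(g,v)\nu(dv)/Z(g)$ is a probability measure. Given $g$, draw $v$ from it. Relative to the product of the law of $g$ and $\nu$, the pair has density $H/Z\le H\le e^{k/2}$.

Call $(g,v)$ *exceptional* if $\langle g,v\rangle>\sqrt k\|v\|$. The hypothesis and the density bound imply, for every fixed $y$,
$$\mathbb P\big((g,v+y)\text{ is exceptional}\big)\le2e^{k/2}e^{-k}=2e^{-k/2}.\tag{A.3}$$
At a nonexceptional pair, $F\le\sqrt k\|v\|-\|v\|^2/2\le k/2$, so $H=e^F$. If also $\|v\|>3\sqrt k$, then $H\le e^{-3k/2}$. Such pairs have total probability at most $2e^{-3k/2}$. Together with (A.3), this proves the first bound.

Now suppose that $\langle g-v,z\rangle>s$ and that $(g,v+sz)$ is nonexceptional. Then
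$$F(g,v+sz)=F(g,v)+s\langle g-v,z\rangle-s^2/2\ge F(g,v)+s^2/2.$$
Hence $H(g,v)\le e^{-s^2/2}H(g,v+sz)$. By (A.2), the probability of this event is at most
$$e^{-s^2/2}\int\mathbb E\frac{H(g,v+sz)}{Z(g)}\,\nu(dv)\le2e^{-s^2/2}.$$
Adding (A.3) proves the second bound. □

**Lemma 3.** *Let $k\ge5$ and $\epsilon>0$, and suppose $\mathbb P(\|Az\|>2)\le e^{-2k}$ for every unit $z$. With probability at least $1-e^{-k}$, all $x,x'\in T(\mathcal V)$ with $\|x-x'\|\le\epsilon$ satisfy*
$$\|A(x-x')\|\le6\epsilon+12\,w_{k/8}(\mathcal V)/\sqrt k.$$

*Proof.* Denote the right side by $a$, which we may assume finite. Suppose the failure event has probability greater than $e^{-k}$, and condition on it. Choose a violating pair $x,x'$ and a unit vector $y$ with $\langle A(x-x'),y\rangle>a$.

Put $g=\frac{\sqrt k}{2}A^Ty$. The event $\langle g,z\rangle>\sqrt k$ implies $\|Az\|>2$, so its conditional probability is at most $e^{-k}$. Take $v$ from Lemma 2. Condition further on $\|v\|\le3\sqrt k$, which has probability at least $1/2$. For $s\le\sqrt k$, we then have
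$$\mathbb P(|\langle g-v,z\rangle|>s)\le\min\{1,16e^{-s^2/2}\}\le2e^{-s^2/8}.$$
Thus $(g-v)/\sqrt8$ is subgaussian up to level $k/8$. On the other hand, almost surely,
$$2\|\mathcal P_{\mathcal V}(g-v)\|\ge\langle g-v,x-x'\rangle\ge\sqrt k\,(a/2-3\epsilon)=6w_{k/8}(\mathcal V).$$
Since $3/\sqrt8>1$ and $w_{k/8}>0$, this contradicts Definition 2. □

We also need two deterministic estimates. For a subspace $U$ of dimension at most two, let $D_U=\delta_U(A)$. If $e,f$ is an orthonormal basis of $U$, then
$$D_U\le9\max_{\zeta\in\{e,\,f,\,(e+f)/\sqrt2\}}\big|\|A\zeta\|-1\big|.\tag{A.4}$$
For unit $\xi,\xi'\in U$,
$$\big|\|A\xi\|-\|A\xi'\|\big|\le5D_U\|\xi-\xi'\|.\tag{A.5}$$

To prove them, let $Q$ be the compression of $A^TA-I$ to $U$, and let $t$ be the maximum in (A.4). If $t\le1$, the diagonal entries of $Q$ are at most $3t$ in absolute value, and the off-diagonal entries are at most $6t$. So $D_U\le\|Q\|\le9t$. If $t>1$, then $\|A\mathcal P_U\|\le\sqrt2(1+t)\le3t$. This proves (A.4).

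If $D_U\ge1/2$, (A.5) follows from the triangle inequality. Otherwise $\|A\xi\|+\|A\xi'\|\ge1$ and $\|Q\|\le\frac52D_U$. It then follows from $\|A\xi\|^2-\|A\xi'\|^2=\langle Q(\xi-\xi'),\xi+\xi'\rangle$.

*Proof of Theorem 1.* Set $\kappa=m/L^2$ and $c=1/(32L^2)$. The statement is vacuous if $\kappa<20$, so assume $\kappa\ge20$.

*1) Nets.* By (F2), choose nets $X_i\subset T(\mathcal V_i)$ of size at most $e^{\kappa/4}$ and radius $\epsilon_i\le Cw(\mathcal V_i)/\sqrt m$. Let $\mathcal U_i$ be the union of the spans of pairs of points of $X_i$. Let $\mathcal E_i$ be the event that $\|A_iz\|\le3\|z\|$ on $\mathcal U_i$. Applying (2.1) to an orthonormal basis of each span gives $\mathbb P(\mathcal E_i^c)\le4e^{-\kappa/2}\le1/2$.

In steps 2 and 3, we condition on all the $\mathcal E_i$ and multiply each $A_i$ by an independent random sign. The operators remain independent. For unit $z\in\mathcal U_i$, the variables in (2.1) and (2.2) are now bounded by three. Whichever of those tail bounds was assumed therefore holds for *all* $t>0$, with right side $4e^{-\kappa t^2/9}$.

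*2) A fixed superposition.* Let $\zeta=(a_iz_i)_i$, where $\|a\|=1$ and each $z_i\in\mathcal U_i$ is a unit vector. Put $Y_i=A_iz_i$ and $S_I=\sum_{i\in I}a_iY_i$.

If $I$ contains only spread indices, independence and symmetry give $\|\langle S_I,y\rangle\|_{\psi_2}\le C\|y\|/\sqrt m$. A union bound over a $1/2$-net of $S^{m-1}$ then gives
$$(\mathbb E\|S_I\|^p)^{1/p}\le C(1+\sqrt{p/m})\qquad(p\ge1).$$
This last estimate extends to every $I$ by the triangle inequality.

For a uniformly random subset $I$,
$$\|A\zeta\|^2-1=\sum_ia_i^2(\|Y_i\|^2-1)+4\,\mathbb E_I\langle S_I,S_{I^c}\rangle.$$
The first sum has $L_p$ norm at most $C(\sqrt{p/m}+p/m)$, by the triangle inequality. Each inner product obeys the same bound: one of its two independent factors contains only spread indices, and we condition on the other.

Use $|s-1|\le|s^2-1|$ for $p\le m$, and $|s-1|\le|s^2-1|^{1/2}$ for $p>m$. This yields
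$$\big\|\,\|A\zeta\|-1\,\big\|_{\psi_2}\le C/\sqrt m.\tag{A.6}$$

*3) Chaining.* Let $S=\{(a_ix_i)_i:\|a\|=1,\ x_i\in X_i\}$. Estimate (A.6) applies to every unit vector in the span of two points of $S$. By (A.4) and (A.5), the process $\|A\xi\|-1$ on $S$ satisfies (F1) with $K=C/\sqrt m$. By (F4),
$$\mathbb E\sup_{\xi\in S}\langle\gamma,\xi\rangle\le\Big(\sum_i(w(\mathcal V_i)^2+1)\Big)^{1/2}\le C\Big(\sum_iw(\mathcal V_i)^2\Big)^{1/2}.$$
Apply (F1), and apply (A.6) at one point of $S$. With conditional probability at least $1-e^{-u}$,
$$\sup_{\xi\in S}\big|\|A\xi\|-1\big|\le C\sqrt{\Big(u+\sum_iw(\mathcal V_i)^2\Big)\Big/m}.$$
The auxiliary signs do not change this supremum.

*4) The remainder.* Under the original law, apply Lemma 3 to each $A_i$ with $k=\kappa/4$ and $\epsilon=\epsilon_i$. By Lemma 1(b), moving $x_i\in T(\mathcal V_i)$ to its nearest net point changes $A_ix_i$ by at most $Cw_{cm}(\mathcal V_i)/\sqrt m$. By Cauchy–Schwarz, $\sum_ia_iA_ix_i$ changes by at most $C(\sum_iw_{cm}(\mathcal V_i)^2/m)^{1/2}$.

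Together with step 3 and Lemma 1(b), this proves (3.1). The total failure probability is at most $e^{-u}+l(4e^{-\kappa/2}+e^{-\kappa/4})\le e^{-u}+2le^{-cm}$. □

### A.3. Proof of Theorem 2

Let $g$ be subgaussian up to level $m$. Let $h$ be any random vector with $\mathbb P(\|h\|>3)\le e^{-m/2}$, possibly dependent on $g$ and $G$. Set
$$A=G+hg^T/\sqrt m.\tag{A.7}$$
For unit $z$ and $t\le1$,
$$\mathbb P(\|(A-G)z\|>t/2)\le e^{-m/2}+2e^{-mt^2/36}.$$
By (F4) and (A.1), $A$ satisfies (2.1) and (2.2) with an absolute constant. We take this constant as $L_0$.

For $0<a<w_k(\mathcal V)$, Definition 2 provides a vector $g$, subgaussian up to level $k$, and a random $x\in T(\mathcal V)$ with $\langle g,x\rangle\ge a$. Shrinking $g$ by a random factor preserves its tail bounds, so we may assume $\langle g,x\rangle=a$. We always take $(g,x)$ independent of $G$.

(a) Take $k=m$ and $a=\lambda\sqrt m$, where $\lambda=\frac12\min\{1,w_m/\sqrt m\}$. Let $h=Gx/\|Gx\|$ if $\|Gx\|\ge1$, and $h=-Gx/\|Gx\|$ otherwise. In the first case $\|Ax\|\ge1+\lambda$. In the second, $\|Ax\|=|\|Gx\|-\lambda|\le1-\lambda$.

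(b) By (2.3), $w_{4m}\ge\sqrt{m_1}>12\sqrt m/\eta$. Choose $(g_0,x)$ at level $4m$ with $\langle g_0,x\rangle=12\sqrt m/\eta$. Use (A.7) with $g=\eta g_0/12$ and $h=b-Gx$. Then $Ax=b$, and $h$ has the required tail bound by (F4).

The unit sphere of $U$ has a $1/2$-net of size $5^q$. Hence $\mathbb P(\|\mathcal P_Ug_0\|>4\sqrt q)\le2\cdot5^qe^{-4q}$. Outside this event and the event $\|h\|>3$, we have $\|(A-G)\mathcal P_U\|\le\eta\sqrt{q/m}$. This proves (3.2).

(c) Choose $0<a_i<w_m(\mathcal V_i)$ with $\sum a_i^2=16m$, and corresponding independent pairs $(g_i,x_i)$. Set $A_i=G_i+e_1g_i^T/\sqrt m$ with independent Gaussian matrices $G_i$. The unit vector $\xi=(a_ix_i)_i/(4\sqrt m)$ is independent of the $G_i$, and
$$A\xi=[G_1,\dots,G_l]\xi+4e_1.$$
Thus $\|A\xi\|\ge2$ with probability at least $1-e^{-m/2}$. □

### A.4. Proof of Theorem 3

Let $k\ge4$, and let $X$ be an $\epsilon$-net of $T(\mathcal V)$ with $|X|\le e^{k/4}$. We claim that
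$$w_k(\mathcal V)\le Cw(\mathcal V)+4\epsilon\sqrt N.\tag{A.8}$$

Let $g$ be subgaussian up to level $k$. Consider the event that $\|g\|\le4\sqrt N$ and that $|\langle g,x-x'\rangle|\le\sqrt k\|x-x'\|$ for all $x,x'\in X\cup\{0\}$. By Lemma 1(a), it has probability at least $1-12e^{-4}-2e^{-k/2}\ge1/2$.

Conditioned on this event, the process $\langle g,x\rangle$ on $X\cup\{0\}$ has subgaussian increments at all scales. By (F1), its maximum is at most $Cw(\mathcal V)$ with positive probability. In that case $\|\mathcal P_{\mathcal V}g\|\le Cw(\mathcal V)+4\epsilon\sqrt N$, which proves (A.8).

By (F2), it follows that $w_k^2\le Cw^2(1+N/k)$. Since $w\le\sqrt N$, this is at most $k$ when $k$ is a sufficiently large multiple of $w\sqrt N$. Hence $m_1\le Cw\sqrt N$. The lower bound on $m_1$ follows from Lemma 1(b) and (2.3).

For a structure with at most $r$ degrees of freedom, take $\epsilon=\sqrt{r/N}$ in (A.8) and use $w\le C\sqrt r$. □

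### A.5. Proof of Theorem 4

**Lemma 4.** *For $n\ge1$ and $k>0$, there are $K\le Cne^{4k}$ unit vectors $v_1,\dots,v_K\in\mathbb R^n$, not necessarily distinct, such that $\frac{\sqrt n}{2}v_J$ is subgaussian up to level $k$ when $J$ is uniform.*

*Proof.* By (F3), there are $K\le Cne^{4k}$ sign vectors $\sigma_j$ whose empirical distribution matches the uniform distribution on $\{\pm1\}^n$ to within $e^{-2k}$ on every half-space. For unit $z$ and $s\le\sqrt k$, Hoeffding's inequality gives
$$\mathbb P(|\langle\sigma_J,z\rangle|>2s)\le2e^{-2s^2}+2e^{-2k}\le4e^{-2s^2}.$$
Apply (A.1) and set $v_j=\sigma_j/\sqrt n$. □

*Proof of Theorem 4(a).*

*1) Construction.* Put $n=N-d-1$, $\rho=N/d$ and $k=(d/48)\log\rho$. Take the vectors of Lemma 4, and set $h=K^{-1/d}/6$.

By volume comparison, the ball of radius $1/2$ in $\mathbb R^d$ contains $K$ points at mutual distance at least $3h$. Lift them to points $p_j$ on the upper hemisphere of $S^d$. All the points $\pm p_j$ are then at least $3h$ apart.

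Fix a smooth function $\varphi$ supported in $(-1,1)$, with $\varphi(0)=1$. Define $f:\mathbb R^{d+1}\to\mathbb R^n$ by
$$f(\zeta)=h^2\sum_{j=1}^K\left[\varphi\Big(\frac{\|\zeta-p_j\|^2}{h^2}\Big)-\varphi\Big(\frac{\|\zeta+p_j\|^2}{h^2}\Big)\right]v_j.$$
The bumps have disjoint supports. So $f$, $Df$ and $D^2f$ are bounded in operator norm by absolute constants. Let $\Psi(\zeta)=(\zeta,f(\zeta))$ and $\mathcal M=\Psi(S^d)$.

*2) Geometry.* The volume bound holds because $\Psi$ is $C$-Lipschitz. For $\zeta,\zeta'\in S^d$, the component of $\zeta'-\zeta$ normal to the sphere at $\zeta$ has length $\|\zeta'-\zeta\|^2/2$. By Taylor's theorem, all $x,x'\in\mathcal M$ therefore satisfy
$$\operatorname{dist}(x'-x,T_x\mathcal M)\le C\|x'-x\|^2.$$
By [17, Theorem 4.18], the reach is the infimum of $\|x'-x\|^2/(2\operatorname{dist}(x'-x,T_x\mathcal M))$. It is thus at least $c$.

*3) Degrees of freedom.* Since $f$ is odd, $\mathcal V$ is the graph of $F(\xi)=\|\xi\|f(\xi/\|\xi\|)$, with $F(0)=0$. The map $F$ is $C$-Lipschitz, and $DF$ is $C$-Lipschitz on $\{\|\xi\|\ge1/2\}$. By homogeneity, every nonzero difference of two points of $\mathcal V$ is a multiple of
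$$\Phi(\xi,e,t)=\Big(e,\ \frac{F(\xi+te)-F(\xi)}{t}\Big),\qquad\xi,e\in S^d,\quad0<t\le2.$$

For $t\ge1/2$, the map $\Phi$ is $C$-Lipschitz because $F$ is. For $t\le1/2$, it is $C$-Lipschitz because its second component equals $\int_0^1DF(\xi+ste)e\,ds$. This formula also extends $\Phi$ to $t=0$.

Since $\|\Phi\|\ge1$, normalizing preserves these bounds. Thus $T(\mathcal V^{(2)})$ is covered by a bounded number of $C$-Lipschitz images of subsets of the ball of radius three in $\mathbb R^{2d+3}$. This gives nets of size $(C/\epsilon)^{2d+3}$.

*4) Critical size.* Choose $p_j'\in S^d$ at distance $h$ from $p_j$. Then
$$\Psi(p_j)-\Psi(p_j')=(p_j-p_j',\,h^2v_j),$$
and this chord has length at most $2h$. Let $\mathcal W\subset\mathcal V^{(2)}$ be the union of the lines spanned by these $K$ chords.

The vector $g=(0,\frac{\sqrt n}{2}v_J)$ is subgaussian up to level $k$, and it always satisfies $\|\mathcal P_{\mathcal W}g\|\ge h\sqrt n/4$. Since $d\ge3$,
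$$K^{2/d}\le CN^{2/d}e^{8k/d}\le C\rho^{2/3}\rho^{1/6}.$$
Consequently,
$$w_k(\mathcal W)^2\ge h^2n/16\ge cd\rho^{1/6}>k$$
once $\rho$ exceeds an absolute constant. Hence $m_1(\mathcal V^{(2)})\ge m_1(\mathcal W)\ge k$.

For $m<k/144$, apply Theorem 2(b) to $\mathcal W$ with $b=0$ and $\eta=1$. The resulting operator almost surely annihilates a chord of $\mathcal M$. □

*Proof of Theorem 4(b).* Put $n=N-2$, $k=\sqrt{rN}$ and $h=8\sqrt{k/n}$. The assumption $r\le cN$ ensures $h\le1$. Place the vectors of Lemma 4 in the orthogonal complement of $e_1,e_2$, and define
$$t_j=e_2+hv_j,\qquad\mathcal V=\mathbb Re_1\cup\bigcup_{j=1}^K\mathbb R(e_1+N^{-j}t_j).$$

The structure $\mathcal W=\bigcup_j\mathbb Rt_j$ lies in $\mathcal V-\mathcal V$. As above, $w_k(\mathcal W)\ge h\sqrt n/4=2\sqrt k$. So $m_1(\mathcal V^{(2)})\ge m_1(\mathcal W)\ge k$, and Theorem 2(b) gives the failure of injectivity.

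It remains to bound the Gaussian width. For $i<j$, the plane spanned by the corresponding lines has basis $e_1+N^{-j}t_j$ and $t_i-N^{i-j}t_j$. These vectors are within $2/N$ of the orthogonal pair $e_1,t_i$. That pair also spans the plane through $\mathbb Re_1$ and the $i$th line.

Every unit vector of $\mathcal V^{(2)}$ is therefore within $C/N$ of some $\alpha e_1+\beta t_i$ with $|\alpha|,|\beta|\le2$. Since $k\ge\sqrt N$, we have $\log(2K)\le Ck$. Thus
$$w(\mathcal V^{(2)})\le C\big(1+h\sqrt{\log(2K)}\big)\le C(1+k/\sqrt n)\le C\sqrt r.\qquad\square$$

### A.6. Proof of Theorem 5

We repeatedly pass to a smaller set of exceptional columns. This device is in the spirit of work on sample covariance matrices [18, 19].

Choose nets $X_i\subset T(\mathcal V_i)$ of radius $1/(4N\sqrt{lN})$, and let $M$ be their largest size. The assumption on $q$ ensures $9lM\le e^{q/20}$. By Lemma 1(a) and a union bound, except with probability $l(6+M)e^{-q}$,
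$$\|A_i\|\le4\sqrt N\quad\text{and}\quad\big|\|A_ix\|-1\big|\le\varepsilon\qquad\text{for all }i\text{ and }x\in X_i.$$
Passing to the nets then changes the image of a unit superposition by at most $1/N$.

Fix a set $J$ of $s\ge1$ indices, points $x_j\in X_j$ for $j\in J$, and a vector $a$ in a fixed $1/4$-net of the unit sphere of $\mathbb R^J$. Put $y=\sum_{j\in J}a_jA_jx_j$. Call a nonexempt index $i\notin J$ *bad* if
$$\max_{x\in X_i}|\langle A_ix,y\rangle|>\tau\|y\|.$$

Given $(A_j)_{j\in J}$, these events are independent. So the probability of at least $s/4$ bad indices is at most $(lMe^{-q})^{s/4}$. There are at most $(9lM)^s$ choices of $J$, $(x_j)$ and $a$. Except with probability $\sum_{s\ge1}e^{-3qs/16}$, every choice therefore has fewer than $|J|/4$ bad indices. We work on the intersection of these events.

Fix $x_i\in X_i$ and let $Y=[A_1x_1,\dots,A_lx_l]$. For real $s>0$, let $Q(s)$ be the largest value of $\|Y_I^TY_J\|$ over disjoint sets of nonexempt indices with $|I|\le4s$ and $|J|\le s$. Thus $Q(s)=0$ for $s<1$.

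For nonempty $J$, some net vector $a$ satisfies $\|Y_I^TY_J\|\le\frac43\|Y_I^TY_Ja\|$. The indices that are not bad contribute at most $2\tau\sqrt s\,\|Y\|$ to the last norm. The bad ones form a set $I'$ of size at most $s/4$, and they contribute at most $\|Y_J^TY_{I'}\|\le Q(s/4)$. Hence
$$Q(s)\le\tfrac43\big(2\tau\sqrt s\,\|Y\|+Q(s/4)\big),$$
and induction gives $Q(s)\le8\tau\sqrt s\,\|Y\|$.

Let $a\in\mathbb R^l$ be a unit vector. Average over random partitions as in Appendix A.2, using $\|a_I\|\|a_{I^c}\|\le1/2$. The off-diagonal terms of $\|Ya\|^2$ between nonexempt indices then sum to at most $2Q(l)$ in absolute value.

If an index $i_0$ is exempt, the choice $J=\{i_0\}$ has no bad indices. The off-diagonal terms involving $i_0$ thus contribute at most $\tau\sqrt l\,\|Y\|$. With $\beta=17\tau\sqrt l$, we obtain
$$(1-\varepsilon)^2-\beta\|Y\|\le\|Ya\|^2\le(1+\varepsilon)^2+\beta\|Y\|.$$

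The upper bound implies $\|Y\|\le1+\varepsilon+\beta$. If $\beta\le1/2$, then $\|Y\|\le2$, and the lower bound gives $\|Ya\|\ge1-\varepsilon-4\beta$. If $\beta>1/2$, that inequality is trivial. Adding the net error $1/N$ completes the proof. □
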